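# Finitely Many Headers Suffice for Safety on Trees of Two-Way Lossy Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the synthesis of all processes of a protocol that runs over unbounded lossy FIFO channels. Neighbouring processes are joined by one channel in each direction. Each process observes only its own history and may attach headers to its messages. We show that if the links form a forest, then every safety specification, given by error locations, that can be met with unbounded memory and unbounded headers can also be met by finite-state processes with finitely many headers. Distributed safety synthesis is therefore decidable for these networks, and in particular for a sender and a receiver with feedback. In contrast, the problem is undecidable for two processes if the number of headers is fixed in advance. With unrestricted headers it is undecidable on every topology that contains a cycle of length at least four.

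## 1 Introduction

Link protocols are commonly modelled as lossy channel systems (LCSs), for which safety verification is decidable [2]. Abdulla, Bouajjani and d'Orso [1] solved safety games on such systems under perfect information, when one player controls the losses. Dimitrova and Finkbeiner [10] removed the assumption of perfect information. Their algorithm synthesizes one process, given the other processes and the message format, and they set decentralized control aside as undecidable.

A protocol designer, however, has to construct both ends of a link, together with the control information they exchange. Some such information is necessary for reliable transmission [11]. Stenning's protocol uses unbounded sequence numbers [24], but over lossy FIFO channels an alternating bit is enough [3]. Is this finiteness a special feature of the transmission problem? And can both ends of a protocol, including the headers, be constructed automatically?

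We answer these questions for safety specifications on forests of two-way links, with one channel per direction. Whenever a correct protocol exists, there is one with finitely many states and finitely many headers, and existence is decidable. We assume no bound on the channels or on the number of unacknowledged messages. It is essential that the headers are left to the synthesizer: under any fixed bound on their number, synthesis is undecidable for a single link. We also show that cycles of length at least four destroy both finiteness and decidability. This classifies all triangle-free topologies.

Synchronous distributed synthesis with fixed communication alphabets is undecidable unless the processes are ordered by their information [22, 12]. Unrestricted headers correspond instead to *causal memory*. The closest results are those of Genest, Gimbert, Muscholl and Walukiewicz [14] and of Muscholl and Walukiewicz [21], who prove decidability for finite-state processes that communicate by rendez-vous along a tree; see also [19]. The general causal-memory problem is undecidable [15]. A rendez-vous gives its participants a common past, whereas in our setting arbitrarily many messages can cross. For two processes with lossy communication in synchronous rounds, Bérard et al. [4] and Bollig et al. [7] characterize the loss patterns for which synthesis is decidable, and unrestricted losses give undecidability. Their specifications observe rounds and losses, which ours cannot. Bounded time-stamping [20] replaces sequence numbers by finite labels, but assumes a bound on unacknowledged messages.

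As in [14, 21], a parent process will prescribe the behaviour of its children. Here its knowledge about a child is a tree of possible message sequences, and Kruskal's theorem [18] reduces these trees to finitely many limit types. The use of limits as the states of a finite automaton comes from regular separability of well-structured systems [9]. We realize the limits by saturation, as in modal logic [6]. Finitely many types do not yet give finitely many headers, because a delayed header must remain meaningful after arbitrarily many updates. For this we construct tables of bounded size whose nodes are never merged or renamed. Node names are recycled as in Safra's construction [23].

## 2 Lossy Channel Networks with Headers

An LCS is a finite automaton that writes to and reads from finitely many FIFO channels over a finite alphabet. Any message may be lost at any time. As in [10], transitions may also test a channel for emptiness or test its first letter. Reachability of a location is decidable [2, 10]. For configurations, $s\preceq s'$ means that the locations agree and each channel content of $s$ is a subword of that of $s'$.

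**Definition 1.** A *specification* consists of a finite simple undirected graph, called the *topology*, and a finite set $M$ of messages. The vertices are *processes* and the edges are *links*. Each process $p$ has:

- a finite set $\Sigma_p$ of labels, each of which is internal, sends a fixed message to a fixed neighbour, or receives a fixed message from a fixed neighbour;
- a finite automaton $\mathcal A_p=(Q_p,q_p^0,\delta_p)$ with $\delta_p\subseteq Q_p\times\Sigma_p\times Q_p$;
- a *hidden component* $\mathcal E_p$, which is an LCS with private channels and transitions labelled in $\Sigma_p\cup\{\tau\}$.

Some locations of $\mathcal A_p$ and $\mathcal E_p$ are *error locations*.

A label $a$ is *enabled* at $q$ if $(q,a,q')\in\delta_p$ for some $q'$. The adversary will choose the label, and the implementation will choose $q'$. Losses in $\mathcal E_p$ count as $\tau$-steps. Let $D_p^0$ be the set of configurations that $\mathcal E_p$ reaches from its initial one by $\tau$-steps, and let $\mathsf{Post}(D,a)$ be the set reached from $D$ along $\tau^*a\tau^*$. These sets are downward-closed.

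**Definition 2.** An *implementation* consists of a nonempty set $H$ of *headers* and, for each $p$, a set $X_p$ of states, a map $\mathit{loc}:X_p\to Q_p$, and an initial state with location $q_p^0$. For each state $x$ and each label $a$ enabled at $\mathit{loc}(x)$, it provides:

- a successor state, if $a$ is internal;
- a successor state and a header, if $a$ sends;
- a successor state for each header, if $a$ receives.

Every such successor $x'$ satisfies $(\mathit{loc}(x),a,\mathit{loc}(x'))\in\delta_p$. The implementation is *finite* if $H$ and all $X_p$ are finite.

Each link consists of one channel in each direction. A channel holds a word over $M\times H$ and is initially empty. In a step of a *run*, either some $\mathcal E_p$ takes a $\tau$-step, or some $p$ executes an enabled label $a$ jointly with an $a$-transition of $\mathcal E_p$. Sending appends the message and its header to the channel. Receiving $m$ with header $h$ changes the content from $w\,(m,h)\,w'$ to $w'$, so that $w$ is lost. Postponing losses until a reception does not affect which locations are reachable.

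An implementation is *correct* if no run reaches an error location. The *synthesis problem* asks whether a specification has a correct implementation.

**Example.** A sender alternates between sending *data* and receiving *ack*. Instead of receiving *ack*, it may time out, send *probe* and halt. A receiver alternates between receiving *data* and sending *ack*. Instead of *data*, it may receive *probe*, and must then announce whether the last *data* was lost. Both automata record the parity of the number of data messages they have handled, so a wrong announcement is a forbidden pair of locations.

With a single header there is no correct implementation: after $n\ge1$ data messages, the receiver cannot tell whether $n$ or $n+1$ were sent. Sequence numbers solve the problem, and so does their last bit.

*Remark.* On a tree, forbidden tuples of locations can be expressed by error locations. Allow each process to freeze at any time, collect reports from its children, and forward them with its own location. The root checks the resulting tuple.

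Controllable labels are modelled by recording the currently permitted labels in the location. The safety games of [10] are then expressed with one process. Its hidden component simulates the game and issues observations and visible actions as labels, and the implementation answers each observation with a location that records its move.

## 3 Solving the Safety Synthesis Problem

Up to Proposition 1 we fix a specification whose topology is a forest, and a correct, possibly infinite, implementation. We add a dummy process without labels or errors and join it to one process of each component. The topology is now a tree, which we root at the dummy.

**Well-quasi orderings.** A quasi-order is a well-quasi ordering (WQO) if every infinite sequence has indices $i<j$ with $x_i\preceq x_j$. For finite sets, let $F\preceq F'$ mean that every element of $F$ is below an element of $F'$. We use the following standard facts [17, 18, 13].

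- The subword ordering over a finite alphabet is a WQO. Finite products, finite disjoint unions and finite subsets of WQOs form WQOs.
- Finite trees labelled in a WQO form a WQO under homeomorphic embedding.
- A WQO has no infinite strictly decreasing sequence of downward-closed sets.
- A downward-closed subset of a WQO is a finite union of *ideals*, that is, nonempty directed downward-closed sets. Each of its nonempty directed subsets lies in one of these ideals.

**Views.** The *view* of a process in a run is the sequence of labels it has executed, where each receive label is paired with the view that the sender had just after sending the message. Views are thus finite nested terms. By induction on these terms, the view of a process determines its state and the headers it has sent.

Let $V_p$ be the set of views of $p$ that occur in runs, with the prefix order $\le$ and the empty view $\epsilon$. For $u\in V_p$ we use the following notation:

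- $\mathit{loc}(u)$ is the location of $p$ at $u$;
- $D(u)$ is the set of configurations that $\mathcal E_p$ can reach along the labels of $u$, interleaved with $\tau$-steps;
- $\ell_r(u)$ is the view in the last reception from the neighbour $r$, or $\epsilon$ if there is none.

For neighbours $p,r$ and views $u\in V_p$, $v\in V_r$, write $u\sim v$ if $\ell_r(u)\le v$ and $\ell_p(v)\le u$. A label $a$ is *possible* at $u$ if it is enabled at $\mathit{loc}(u)$ and $\mathsf{Post}(D(u),a)\ne\emptyset$.

In any run, the path of $\mathcal E_p$ can be replaced by another path with the same visible labels. Hence every element of $D(u)$ occurs in a run together with $u$.

**Lemma 1.** *Let $a$ be possible at $u\in V_p$.*

1. *If $a$ does not receive, then $ua\in V_p$.*
2. *Suppose that $a$ receives $m$ from $r$, that $v\in V_r$ ends by sending $m$ to $p$, and that $\ell_r(u)<v$ and $\ell_p(v)\le u$. Then $u(a,v)\in V_p$.*

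*Proof.* Part 1 follows by choosing a suitable path of $\mathcal E_p$.

For part 2, removing the link $\{p,r\}$ splits the tree into two sides. Take a run ending with view $u$ at $p$, and keep the steps on the side of $p$. Do the same for $v$ and the side of $r$. The messages that $p$ receives from $r$ in $u$ are sent, in the same order, along $v$, and conversely. Interleave the two sequences of steps, letting a side wait when it needs a message that has not yet been sent.

If one side has finished, the other does not wait. Suppose both wait: $p$ for the message with view $v'$, and $r$ for the message with view $u'$. Then $v'$ includes the pending reception of $r$, so $u'$ is a proper subterm of $v'$. Symmetrically, $v'$ is a proper subterm of $u'$, a contradiction.

The interleaving therefore gives a run ending with views $u$ and $v$. Since $\ell_r(u)<v$, the message with view $v$ is still in the channel. After choosing a suitable path of $\mathcal E_p$, process $p$ can receive it. ∎

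From now on we use only the following properties of views.

**(V1)** The relation $\le$ is a partial order. We have $\mathit{loc}(\epsilon)=q_p^0$, $D(\epsilon)=D_p^0$, $\ell_r(\epsilon)=\epsilon$ and $u\sim\ell_r(u)$. Each $D(u)$ is downward-closed. Neither $\mathit{loc}(u)$ nor any element of $D(u)$ is an error.

**(V2)** Under the hypotheses of Lemma 1, the view $u'=ua$ or $u'=u(a,v)$ ends with $a$ and satisfies
$$u<u',\qquad(\mathit{loc}(u),a,\mathit{loc}(u'))\in\delta_p,\qquad\mathsf{Post}(D(u),a)\subseteq D(u').$$
All maps $\ell$ agree on $u$ and $u'$, except that $\ell_r(u')=v$ in part 2.

We next add limit views. Regard the sets $V_p$ as a many-sorted first-order structure with $\le$, $\epsilon$, the maps $\ell_r$, and the successor operations of Lemma 1, extended arbitrarily to total functions. For all $q$, $s$ and $a$, include unary predicates for "$\mathit{loc}(u)=q$", "$s\in D(u)$" and "$u$ ends with $a$". Then (V1) and (V2) are expressed by sets of first-order sentences, with separate sentences for the individual configurations and pairs of configurations.

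Every structure has an $\omega$-saturated elementary extension [8]. In it, a set of formulas with one free variable and finitely many parameters is satisfiable whenever each finite subset is. We pass to such an extension and keep calling its elements views. Properties (V1) and (V2) still hold.

**Types.** For each process $p$ other than the dummy, we define a set $L_p$ of *patterns*, proceeding from the leaves upwards. A *description* of $p$ is a tuple
$$y=(q,D,(\sigma_c)_c),$$
where $q\in Q_p$, $D$ is a set of configurations of $\mathcal E_p$, and $\sigma_c\subseteq L_c$ for each child $c$. Write $y\sqsubseteq y'$ if the locations agree and each set in $y$ is included in the corresponding set in $y'$. A *state pattern* is a description all of whose sets are finite. The set $L_p$ is the least set that contains the state patterns of $p$ and a term $\langle m\rangle F$ for every $m\in M$ and finite $F\subseteq L_p$.

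Let $c$ have parent $p$, and let $u\sim v$ with $u\in V_p$ and $v\in V_c$. Put
$$\mathsf{Fut}(u,v)=\{v'\ge v\mid u\sim v'\}=\{v'\ge v\mid \ell_p(v')\le u\}.$$
These are the continuations of $v$ that need no message sent by $p$ after $u$. Let $\mathsf{Fut}_m(u,v)$ consist of those $v'\ne v$ in this set that end by sending $m$ to $p$.

*State types* $\mathit{tp}(v)$ and *link types* $\theta(u,v)\subseteq L_c$ are defined from the leaves upwards and by induction on patterns. Below, $d$ ranges over the children of $c$, and $z$ is a state pattern.
$$\begin{aligned}
\mathit{tp}(v)&=\big(\mathit{loc}(v),\,D(v),\,(\theta(v,\ell_d(v)))_d\big),\\
z\in\theta(u,v)&\iff z\sqsubseteq\mathit{tp}(v')\text{ for some }v'\in\mathsf{Fut}(u,v),\\
\langle m\rangle F\in\theta(u,v)&\iff F\subseteq\theta(u,v')\text{ for some }v'\in\mathsf{Fut}_m(u,v).
\end{aligned}$$
For each fixed pattern, membership in $\theta(u,v)$ is a first-order property of $u$ and $v$. The inclusions between the sets $\mathsf{Fut}$, together with induction on patterns, give
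$$\theta(u,v')\subseteq\theta(u,v)\quad\text{if }v'\in\mathsf{Fut}(u,v),\tag{1}$$
$$\theta(u,v)\subseteq\theta(u',v)\quad\text{if }u\le u',\ u\sim v,\ u'\sim v.\tag{2}$$

Order state patterns by equality of locations and by $\preceq$ on each of their finite sets. Extend this to the least quasi-order $\preceq$ on $L_c$ such that $\varphi\preceq\langle m\rangle F$ for $\varphi\in F$, and $\langle m\rangle F\preceq\langle m\rangle F'$ whenever $F\preceq F'$. Viewing patterns as trees labelled by messages and state patterns, this order contains homeomorphic embedding. By induction from the leaves, it is a WQO.

Link types are downward-closed, again by induction from the leaves. Indeed, the quasi-order "every link type containing $\psi$ contains $\varphi$" satisfies the three rules that generate $\varphi\preceq\psi$. For state patterns this holds because the sets in a state type are downward-closed. The second rule follows from (1), and the third is immediate.

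Let $\sigma,\rho\subseteq L_c$. We say that $\sigma$ *admits* a description $y$ of $c$ if it contains all state patterns $z\sqsubseteq y$. We write $\sigma\to_m\rho$, and call $\rho$ an *$m$-successor* of $\sigma$, if $\langle m\rangle F\in\sigma$ for all finite $F\subseteq\rho$. Both relations persist when $\sigma$ grows and when $y$ or $\rho$ shrinks. By downward closure, a successor of a link type is contained in that type.

**Lemma 2.** *Let $\sigma=\theta(u,v)$.*

1. *$\sigma$ admits $y$ iff $y\sqsubseteq\mathit{tp}(v')$ for some $v'\in\mathsf{Fut}(u,v)$.*
2. *$\sigma\to_m\rho$ iff $\rho\subseteq\theta(u,v')$ for some $v'\in\mathsf{Fut}_m(u,v)$.*
3. *Every description admitted by $\sigma$ lies below a maximal one. There are finitely many maximal ones, and they are state types.*
4. *Every $m$-successor of $\sigma$ lies in a maximal one. There are finitely many maximal ones, and they are link types.*

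*Proof.* In parts 1 and 2, the implications from right to left hold by definition. For the converse in part 2, consider the formula $v'\in\mathsf{Fut}_m(u,v)$ together with the formulas $\varphi\in\theta(u,v')$ for $\varphi\in\rho$. Every finite subset is satisfiable, since $\langle m\rangle F\in\sigma$ for finite $F\subseteq\rho$. Saturation gives $v'$. Part 1 follows in the same way, because the state patterns $z\sqsubseteq y$ are directed under $\sqsubseteq$.

For part 4, decompose the downward-closed family $\{F\mid\langle m\rangle F\in\sigma\}$ into finitely many ideals $I_j$, and put $\rho_j=\bigcup I_j$. By directedness, every finite subset of $\rho_j$ is $\preceq$-below a member of $I_j$. Hence $\sigma\to_m\rho_j$. If $\sigma\to_m\rho$, then the finite subsets of $\rho$ form a directed family. They all lie in one $I_j$, so $\rho\subseteq\rho_j$. This proves the first two assertions. By part 2, a maximal successor is contained in, and hence equal to, a successor of the form $\theta(u,v')$.

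For part 3, decompose the set of state patterns in $\sigma$ into ideals. The members of an ideal have the same location, so their componentwise union is a description. Now argue as for part 4, using part 1. ∎

**Steps on types.** When a parent sends a message, its child acquires new continuations. For a parent $p$, a child $c$ and $\sigma,\rho\subseteq L_c$, write $\sigma\leadsto_m\rho$ if there are views $u<u'$ of $p$ and $v$ of $c$ such that $u'$ ends by sending $m$ to $c$ and
$$u\sim v,\qquad u'\sim v,\qquad\sigma\subseteq\theta(u,v),\qquad\theta(u',v)\subseteq\rho.$$
This relation persists when $\sigma$ shrinks and when $\rho$ grows. By (2), it implies $\sigma\subseteq\rho$.

**Lemma 3.** *If $\sigma\leadsto_m\rho$ and $\sigma\to_n\sigma'$, then $\rho\to_n\rho'$ and $\sigma'\leadsto_m\rho'$ for some $\rho'$.*

*Proof.* Let $u,u',v$ witness $\sigma\leadsto_m\rho$. Lemma 2 gives $v'\in\mathsf{Fut}_n(u,v)$ with $\sigma'\subseteq\theta(u,v')$. Then also $v'\in\mathsf{Fut}_n(u',v)$. Take $\rho'=\theta(u',v')$, with witnesses $u,u',v'$. ∎

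A label $a$ is *possible* at $y=(q,D,(\sigma_c)_c)$ if it is enabled at $q$ and $\mathsf{Post}(D,a)\neq\emptyset$. An *$a$-result* of $y$ is a description $(q',\mathsf{Post}(D,a),(\sigma_c)_c)$ with $(q,a,q')\in\delta_p$. We write $y'[c\mapsto\rho]$ for $y'$ with its $c$-component replaced by $\rho$.

**Lemma 4.** *Let the link type $\sigma\subseteq L_p$ admit $y=(q,D,(\sigma_c)_c)$, and let $a$ be possible at $y$. In each of the following cases there is an $a$-result $y'$ of $y$ with the stated property.*

1. *If $a$ is internal, then $\sigma$ admits $y'$.*
2. *If $a$ sends $m$ to the parent, then some $m$-successor of $\sigma$ admits $y'$.*
3. *If $a$ receives $m$ from the parent and $\sigma\leadsto_m\rho$, then $\rho$ admits $y'$.*
4. *If $a$ sends $m$ to a child $c$, then $\sigma$ admits $y'[c\mapsto\rho]$ for some $\rho$ with $\sigma_c\leadsto_m\rho$.*
5. *If $a$ receives $m$ from a child $c$ and $\sigma_c\to_m\rho$, then $\sigma$ admits $y'[c\mapsto\rho]$.*

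*Proof.* Except in case 3, write $\sigma=\theta(w,u_0)$. In case 3, let $w<w'$ and $u_0$ witness $\sigma\leadsto_m\rho$. In all cases Lemma 2 gives $u\in\mathsf{Fut}(w,u_0)$ with $y\sqsubseteq\mathit{tp}(u)$, so $a$ is possible at $u$.

We extend $u$ to a view $u'$ by (V2), and let $y'$ be the $a$-result with location $\mathit{loc}(u')$. By (V2) and (2), we have $y'\sqsubseteq\mathit{tp}(u')$, except possibly in the $c$-component in case 5. Outside case 3, we also have $u'\in\mathsf{Fut}(w,u_0)$, so $\sigma$ admits $\mathit{tp}(u')$. It remains to choose $u'$.

1. Take $u'=ua$.
2. Take $u'=ua$. Then $u'\in\mathsf{Fut}_m(w,u_0)$, so $\theta(w,u')$ is an $m$-successor of $\sigma$. It admits $\mathit{tp}(u')$.
3. Let $r$ be the parent. We have $\ell_r(u)\le w<w'$ and $\ell_p(w')\le u_0\le u$, so we can take $u'=u(a,w')$. Then $u'\in\mathsf{Fut}(w',u_0)$, and $\theta(w',u_0)\subseteq\rho$.
4. Take $u'=ua$, $v=\ell_c(u)$ and $\rho=\theta(u',v)$. This is the $c$-component of $\mathit{tp}(u')$, and $u,u',v$ witness $\sigma_c\leadsto_m\rho$.
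5. Since $\sigma_c\subseteq\theta(u,\ell_c(u))$, Lemma 2 gives $v\in\mathsf{Fut}_m(u,\ell_c(u))$ with $\rho\subseteq\theta(u,v)$. Take $u'=u(a,v)$. The $c$-component of $\mathit{tp}(u')$ is $\theta(u',v)$, which contains $\rho$ by (2). ∎

We now select finite sets $\Theta_c$ of link types and $Y_c$ of state types, proceeding from the root downwards. For the dummy, $Y$ is empty. For a child $c$ of $p$:

- $\Theta_c$ is the least set that contains $\theta(\epsilon,\epsilon)$ and the $c$-components of the members of $Y_p$, and is closed under taking maximal $m$-successors for all $m$;
- $Y_c$ consists of the maximal descriptions admitted by each member of $\Theta_c$.

A link type has finitely many maximal successors, each equal to it or strictly smaller. Strictly decreasing sequences of link types are finite. By König's lemma $\Theta_c$ is finite, and by Lemma 2 so is $Y_c$.

**Tables.** Fix a child $c$, and put $\Theta=\Theta_c$ and $k=|\Theta|$. A child may send many messages with the same header, and this must remain legitimate when types grow. We therefore refine inclusion on $\Theta$ to the partial order
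$$\sigma\trianglelefteq\rho\iff\sigma\subseteq\rho\ \text{ and, for all }m,\ \sigma\to_m\sigma\text{ implies }\rho\to_m\rho.$$
Without qualification, "maximal successor" still refers to inclusion.

**Definition 3.** A *table* is a finite rooted tree with edges labelled by messages and nodes $i$ labelled by types $\lambda(i)\in\Theta$, such that:

**(T1)** for each edge $i\xrightarrow{m}j$, the type $\lambda(j)$ is a $\trianglelefteq$-maximal element of $\{\rho\in\Theta\mid\lambda(i)\to_m\rho\}$;

**(T2)** for each maximal $m$-successor $\rho\ne\lambda(i)$ of $\lambda(i)$, there is an edge $i\xrightarrow{m}j$ with $\lambda(j)=\rho$.

Types decrease weakly along edges. A finite tree satisfying (T1) can be *completed* to a table by repeatedly adding the children missing for (T2). This preserves (T1), since maximal successors lie in $\Theta$ and are $\trianglelefteq$-maximal. Each node gains at most $k|M|$ children, and types decrease strictly along new edges. Thus an old node, together with the new subtrees attached to it, has at most $b=(k|M|+1)^k$ nodes.

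**Lemma 5.** *Let a table have root $o$, and let $\lambda(o)\leadsto_m\rho$ with $\rho\in\Theta$. Its nodes have a labelling $\lambda'$ in $\Theta$ that satisfies (T1) and $\lambda'(o)\subseteq\rho$, and such that for every node $i$,*
$$\lambda(i)\trianglelefteq\lambda'(i)\qquad\text{and}\qquad\lambda(i)\leadsto_m\lambda'(i).$$

*Proof.* We first show the following claim. If $\sigma\leadsto_m\eta$ with $\sigma,\eta\in\Theta$, then there is $\eta^*\subseteq\eta$ in $\Theta$ with $\sigma\leadsto_m\eta^*$ and $\sigma\trianglelefteq\eta^*$.

Choose an inclusion-minimal $\eta^*\subseteq\eta$ in $\Theta$ with $\sigma\leadsto_m\eta^*$. Then $\sigma\subseteq\eta^*$. Suppose $\sigma\to_n\sigma$. By Lemma 3 there is $\eta'$ with $\eta^*\to_n\eta'$ and $\sigma\leadsto_m\eta'$. We may enlarge $\eta'$ to a maximal $n$-successor of $\eta^*$, which lies in $\Theta$. Since $\eta'\subseteq\eta^*$, minimality gives $\eta'=\eta^*$. Hence $\eta^*\to_n\eta^*$, which proves the claim.

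Put $\lambda'(o)=\rho^*$ and proceed downwards. Let $i\xrightarrow{n}j$ be an edge with $\lambda'(i)$ defined. By Lemma 3, we have $\lambda(j)\leadsto_m\eta$ for some $n$-successor $\eta$ of $\lambda'(i)$. We may take $\eta$ maximal, and thus in $\Theta$. The claim, applied to $\lambda(j)$ and $\eta$, gives $\eta^*$, which is still an $n$-successor of $\lambda'(i)$. Choose $\lambda'(j)$ with $\eta^*\trianglelefteq\lambda'(j)$ and $\trianglelefteq$-maximal among the $n$-successors of $\lambda'(i)$ in $\Theta$. ∎

The *initial table* is the completion of one node of type $\theta(\epsilon,\epsilon)$. There are two operations on tables. A *cut* at $j$ keeps only the subtree rooted at $j$. An *update* for $(m,\rho)$ relabels the table by Lemma 5 and completes it. Although updates never remove nodes, tables stay bounded.

**Lemma 6.** *Every table obtained from the initial table by cuts and updates has at most $b^k$ nodes.*

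*Proof.* We follow the subtree at a node $i$ for as long as $i$ exists. When $i$ is created, this subtree has at most $b$ nodes. A cut that keeps $i$ does not change it.

Consider an update with $\lambda'(i)=\lambda(i)$, and an edge $i\xrightarrow{n}j$. Both $\lambda(j)$ and $\lambda'(j)$ are $n$-successors of $\lambda(i)$ in $\Theta$. The first is $\trianglelefteq$-maximal and $\lambda(j)\trianglelefteq\lambda'(j)$, so they are equal. By induction no label below $i$ changes, and the completion adds nothing to the subtree.

Every other update strictly increases the type of $i$. This happens at most $k-1$ times, and each time the size of the subtree is multiplied by at most $b$. Applying this bound to the current root proves the lemma. ∎

**The finite implementation.** The state of a process $p$ other than the dummy consists of:

- a type $y=(q,D,(\sigma_c)_c)\in Y_p$, whose first component is the location of the state;
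- the last table $t$ received from its parent, and a node $i$ of $t$, which $p$ *occupies*;
- a table $t_c$ for each child $c$.

Initially all tables are initial, $i$ is the root, and $y$ is a maximal description above $\mathit{tp}(\epsilon)$ admitted by $\theta(\epsilon,\epsilon)$. Headers sent to children are tables, and headers sent to parents are nodes.

On a label $a$, the process applies the corresponding case of Lemma 4 with $\sigma=\lambda_t(i)$ and adjusts $t$ and $i$ as described below. It then *rounds* the resulting description: the new $y$ is a maximal description above it that is admitted by the new $\lambda_t(i)$. All choices are fixed once and for all.

1. *Internal label.* The tables and $i$ are unchanged.
2. *Sending $m$ to the parent.* Enlarge the successor given by Lemma 4 to a maximal $m$-successor $\rho$ of $\sigma$. If $\rho=\sigma$, stay at $i$. Otherwise use (T2) to move along an $m$-edge to a node of type $\rho$. The header is the node now occupied.
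3. *Receiving $(m,t')$ from the parent.* Use $\rho=\lambda_{t'}(i)$. Replace $t$ by $t'$ and keep $i$.
4. *Sending $m$ to a child $c$.* After rounding, let $\rho'\in\Theta_c$ be the $c$-component of the new $y$. Update $t_c$ for $(m,\rho')$. The header is the updated table.
5. *Receiving $(m,j)$ from a child $c$.* Use $\rho=\lambda_{t_c}(j)$, and cut $t_c$ at $j$.

**Proposition 1.** *If a specification on a forest has a correct implementation, then it has a finite correct implementation.*

*Proof.* At first, regard all nodes ever created as distinct objects. We show by induction on runs that the rules are always applicable and preserve the following invariants for every process $p$:

**(I1)** $y\in Y_p$, and $\lambda_t(i)$ admits $y$.

**(I2)** $D$ contains every configuration that $\mathcal E_p$ can reach along the labels executed so far.

**(I3)** For each child $c$, the type of the root of $t_c$ is contained in $\sigma_c$.

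They hold initially. By (I2), any label that is executed is possible at $y$. Rules 1 and 2 are therefore applicable. In rule 4, Lemma 4, rounding and (I3) give $\lambda(o)\leadsto_m\rho'$ for the root $o$ of $t_c$, as Lemma 5 requires.

For rules 3 and 5, fix a link with parent $p$ and child $c$, and consider the run so far. Updates preserve edges, and the type of a node only grows in $\trianglelefteq$. The current table of $p$ consists of its root and all descendants of that root created so far. The child only moves downwards. Every root that $p$ has used is a node that $c$ has occupied, since it is the initial root or a header sent by $c$.

*Rule 3.* Suppose $c$ occupies $i$, stores $t$, and receives $(m,t')$. By the FIFO order, $t'$ was produced later than $t$, by updating some table $t''$. The node $i$ had been created by then, since it belongs to $t$. The root of $t''$ was occupied by $c$ earlier, so it is $i$ or an ancestor of $i$. Hence $i$ belongs to $t''$ and to $t'$, and
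$$\lambda_t(i)\subseteq\lambda_{t''}(i)\leadsto_m\lambda_{t'}(i).$$
This gives the hypothesis of Lemma 4(3).

*Rule 5.* Suppose $p$ receives $(m,j)$, which $c$ sent while moving from $j'$ to $j$. Let $o$ and $\lambda$ be the root and labelling of the current table $t_c$. By the FIFO order, $c$ had reached $o$ before this move. Thus $j'$ and $j$ belong to $t_c$.

If $j'\ne j$, then $\lambda(j')\to_m\lambda(j)$ by (T1). If $j'=j$, then the type of $j$ in the table used by $c$ was its own $m$-successor. This property is preserved by $\trianglelefteq$, so again $\lambda(j')\to_m\lambda(j)$. Since $\lambda(j')\subseteq\lambda(o)\subseteq\sigma_c$, we obtain $\sigma_c\to_m\lambda(j)$. This is the hypothesis of Lemma 4(5).

Thus all rules are applicable. Rounding restores (I1). The new $D$ contains $\mathsf{Post}(D,a)$, which gives (I2). In rule 4, Lemma 5 gives (I3) for the child concerned. In rule 5, the new $c$-component contains the type of the new root. In all other cases $t_c$ is unchanged and $\sigma_c$ can only grow.

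Every $y$ is a state type. By (V1), its location is not an error and its set $D$ contains no error. Together with (I2), this proves correctness.

It remains to name the nodes. When a node is created, give it a number in $\{1,\dots,b^k\}$ that no other node of that table has. Lemma 6 makes this possible. The node keeps its number for as long as it exists. We have shown that whenever a node is looked up in a table, that very node belongs to the table, so its number identifies it correctly. There are now finitely many states and headers.

For states and inputs not covered by the rules, which do not occur in runs, let the process pass to a fixed deterministic restriction of $\mathcal A_p$ that keeps all enabled labels and sends a constant header. ∎

**Decidability.** The construction above is not effective, but it ensures that a search terminates.

**Proposition 2.** *On forests the synthesis problem is decidable, and a finite correct implementation can be computed whenever a correct one exists.*

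*Proof.* We run two procedures in parallel, both of which make sense on every topology.

The first enumerates the finite implementations. Each of them, composed with the hidden components, is an LCS, so its correctness is decidable. By Proposition 1, this procedure succeeds on every positive instance.

For the second, let a *choice function* assign a $\delta_p$-successor to each pair $(u,q)$, where $u$ is a nonempty finite view term of $p$ whose last label is enabled at $q$. The successor is taken under that label. A choice function defines an implementation whose states are pairs of a view and a location, and whose headers are views. Since views determine states, every implementation has the same runs as one of these, up to states and headers.

Runs of length at most $n$ consult the choice function on a computable finite set of arguments, and each argument has finitely many possible values. By König's lemma, if every choice function has an erroneous run, then for some $n$ every choice function has one of length at most $n$. The second procedure tests this for $n=1,2,\dots$ and succeeds exactly on the negative instances. ∎

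**Fixed header sets and cyclic topologies.** We now show that the hypotheses matter. Given a finite set of tiles with horizontal and vertical matching relations, it is undecidable whether it tiles $\mathbb N^2$ [5], and whether it has a tiling that is periodic in both directions [16]. Our reductions compare the answers of two processes that hold almost equal counter values, an idea also found in Gimbert's proof [15]. All hidden components are trivial: they permit every label and have no errors.

A *counter* is run by two neighbours $R$ and $P$. Process $R$ alternately sends *ping* and receives *pong*, and $P$ alternately receives *ping* and sends *pong*. The adversary may stop either process initially or just after one of its sends. The *count* of a process is the number of messages it has sent, and its parity is kept in the location. The possible pairs of final counts, $i$ for $P$ and $i'$ for $R$, are exactly those with $i'\in\{i,i+1\}$. The count of a process determines its sequence of labels.

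Suppose that two counters have produced the pairs $(i,i')$ and $(j,j')$. In the *tile test*, one process holds the parities of $(i,j)$ and a neighbour holds those of $(i',j')$. Both choose a tile. The first then sends its tile and parities to the second, which determines $(i'-i,j'-j)$. To avoid an error, the tiles must be equal in case $(0,0)$, match horizontally in case $(1,0)$, and match vertically in case $(0,1)$. Case $(1,1)$ is unconstrained.

If the tiles are given by functions $f(i,j)$ and $g(i',j')$, then all tests succeed iff $f=g$ and $f$ is a tiling.

**Proposition 3.** *Fix $K\ge1$. For two processes joined by a link, it is undecidable whether there is a correct implementation with at most $K$ headers. The same holds for finite implementations with at most $K$ headers.*

*Proof.* Let $P$ and $R$ run two counters in succession, using different messages, and then perform the tile test. We add a task that uses up the headers.

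Each send of a counter message $m$ now has $K$ labels, by which the adversary selects a value $d\in\{1,\dots,K\}$. On receiving $m$, the other process must choose a location that guesses $d$. Immediately after the send, the adversary may make the sender send $(\mathit{check},m,d)$ and halt. Immediately after receiving $m$, the other process may receive a check for $m$. It then halts, with an error if its guess is wrong. A process cannot send $m$ again before its partner has answered, so such a check always concerns the message just received.

Given a tiling, the processes use $d$ as the header, store their two counts, and choose the corresponding tiles. This is correct. If the tiling is periodic, finitely many states suffice.

Conversely, take a correct implementation with at most $K$ headers. Suppose that in some run a process in state $x$ receives a counter message $m$. Its earlier steps depend only on steps of its partner that precede the send. So for each $d$ there is a run in which the partner makes this send with value $d$ and follows it with a check, and the process receives both messages, starting in $x$. The map from headers to guesses at $x$ is therefore onto $\{1,\dots,K\}$, and hence bijective. In particular, $x$ and $m$ determine the header that accompanies the value $1$.

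Now consider the runs in which all values are $1$ and no check is sent. By induction, the state of each process up to its choice of a tile is determined by its own labels. Its tile thus depends only on its own two counts, and we obtain a tiling.

If the implementation is finite, then in these runs each round of a counter applies a fixed map to the finite state set of $P$. The powers of such a map are ultimately periodic. The tiling is therefore ultimately periodic in both coordinates, and a periodic tiling exists. ∎

**Proposition 4.** *On every fixed topology that contains a cycle of length at least four, the synthesis problem is undecidable. Moreover, some specification on this topology has a correct implementation but no finite one.*

*Proof.* Let $P_1,R_1,R_2,P_2$ be consecutive processes on the cycle. Processes outside the cycle are idle. The pair $P_1,R_1$ runs a counter with final counts $(i,i')$, and the pair $P_2,R_2$ runs one with final counts $(j,j')$.

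After stopping, $R_1$ sends its parity to $R_2$. Process $P_1$ sends its parity to $P_2$ along the rest of the cycle, where each intermediate process forwards it once. The processes $P_2$ and $R_2$ receive these messages only after they have stopped, and then perform the tile test.

When the tiles are chosen, the entire view of $P_2$ is determined by $(i,j)$, and that of $R_2$ by $(i',j')$. A correct implementation therefore yields a tiling. Conversely, a tiling yields a correct implementation in which the counts $i$ and $i'$ travel as headers.

If finite implementations always sufficed on this topology, the two procedures in the proof of Proposition 2 would decide the problem. ∎

**Summary of the results.** Propositions 1–4 give the following theorem.

**Theorem 1.** *Consider safety specifications as in Definition 1, with one unbounded lossy FIFO channel in each direction of every link.*

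- *On a forest, every specification that has a correct implementation has one with finitely many states and finitely many headers. Existence is decidable, and such an implementation can be computed.*
- *For every fixed bound on the number of headers, existence is undecidable already for two processes, whether or not they are required to be finite-state.*
- *On every topology with a cycle of length at least four, existence is undecidable, and finite implementations do not always suffice.*

*In particular, on a triangle-free topology, synthesis with unrestricted headers is decidable iff the topology is a forest.*

## 4 Conclusion

For safety on trees of two-way lossy FIFO links, unbounded sequence numbers and unbounded histories can always be replaced by finite control information. All processes of such a protocol can therefore be synthesized together with their headers. The undecidability of decentralized control for a sender and a receiver disappears once the header set is no longer fixed in advance.

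Our results leave open the topologies whose only cycles are triangles, and links with several channels in one direction. The proof gives no explicit bound on the number of headers or on the running time. For liveness, parity objectives are undecidable already in the one-process games of [10], so an extension would need further restrictions or a different model of losses.
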